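\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cf}{\mathcal{F}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\up}{up}

\begin{document}

\title{Optimal stopping in continuous filtrations:\\ Bermudan grids detect the continuity of strictly monotone evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textit{Abstract:}
With a bounded number of Bermudan dates, non-linear optimal stopping requires no continuity of the evaluation $\rho$. We ask what is required when the number of dates is only almost surely finite. We work with bounded claims, in a filtration whose martingales are continuous. The evaluation is local, strictly monotone and consistent along all stopping times; it responds to cash in a bi-Lipschitz way, and the value it gives to a sure amount is bounded and continuous in time. No convexity, domination or Fatou property is assumed. We show that $\rho$-martingales then have continuous paths, and that their bounded monotone limits are $\rho$-local martingales, localised by an almost surely finite Bermudan grid. We deduce that, for bounded continuous pay-offs, three statements are equivalent: all problems on almost surely finite grids have a solution; all American problems have a solution; $\rho$ is continuous from above. The Dynamic Programming Principle has a unique bounded solution, for all such grids and all bounded pay-offs, exactly when $\rho$ satisfies the dominated convergence theorem.

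\section{Introduction}

Existence theorems for non-linear optimal stopping rest on two kinds of hypotheses. Some concern order and consistency in time. The others allow limits to be taken inside the evaluation.

For the \emph{linear} theory we refer to \cite{EK} and \cite{KQ}; there the second kind of hypothesis is supplied by Lebesgue's theorem. In the \emph{non-linear} theory it comes from the stability of Backward SDEs, as in \cite{QS}, or is assumed: see \cite{BKY} for convex risk measures, and \cite{BY} for $F$-expectations.

\cite{GQY} introduced a framework in which the agent may stop only along a sequence of stopping times $\theta_k\uparrow T$. They prove that the first time at which the value meets the pay-off is optimal, assuming in particular a Fatou property and a left-upper-semicontinuity (LUSC) property of the evaluation $\rho$. Hypotheses of this type are also made in the later work on games, multiple stopping and infinite horizon \citep{GQY2,GQY3,GA}. On the other hand, the appendix of \cite{GQY} shows that no continuity is needed if the number of dates is bounded by a constant.

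This suggests a question about their intermediate case. \emph{If there are finitely many dates in each scenario, but their number depends on the scenario, is the problem as undemanding as in discrete time, or as demanding as in continuous time?}

We answer it for bounded claims, in filtrations whose martingales are continuous, such as the Brownian one. The evaluations are local, consistent and strictly monotone, and satisfy two mild conditions on the treatment of constants (Assumption \ref{A:rho}). In this setting we obtain two results.
\begin{itemize}
\item[1.] \emph{Continuity always holds locally} (Theorem \ref{T:local}). The process $t\mapsto\rho_{t,T}[\eta]$ has continuous paths. If $(\eta_n)$ is bounded and monotone, the processes $\rho_{\cdot,T}[\eta_n]$ converge in the supremum norm up to each date of a suitable a.s.\ finite Bermudan grid. So the monotone convergence theorem can fail in one way only: the limit is a $\rho$-local martingale which is not a $\rho$-martingale.

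\item[2.] \emph{Almost surely finite grids are as demanding as continuous time} (Theorems \ref{T:stop} and \ref{T:DPP}). If optimal strategies exist on all such grids, for all bounded continuous pay-offs, then $\rho$ is continuous from above, and all American problems with bounded upper-semicontinuous pay-offs have a solution. The converse holds as well. The Fatou property has a different role: it holds exactly when, on these grids, the value is always the smallest bounded solution of the Dynamic Programming Principle (DPP).
\end{itemize}

Earlier results on path regularity need more structure. Continuity of paths was obtained by \cite{CHMP} under domination by a Lipschitz $g$-expectation, and domination is still the basis of the recent characterisations of \cite{FLRZ}. C\`adl\`ag versions were obtained by \cite{BN} for convex risk measures under a continuity assumption.

The closest converse results known to us concern convex functionals and attainment over \emph{probability measures}. \cite{JST} characterise the Lebesgue property in this way, by means of James's theorem. \cite{DHB} show that, for dynamic concave utilities with a deterministic driver, such attainment is equivalent to strict monotonicity and to at most quadratic growth of the driver. Here attainment is over \emph{stopping times}, and there is no dual representation to work with.

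The new parts of the paper are Theorem \ref{T:local} and the necessity statements. For sufficiency we adapt the classical method of regular stopping times \citep{CRS,Klass}; see also the approachable times of \cite{JY}. The device of stopping just before a predictable time is borrowed from arbitrage theory.

Subsections \ref{S:frame} and \ref{S:eval} contain the setting. Subsection \ref{S:mart} studies $\rho$-martingales and their limits, Subsection \ref{S:stop} optimal stopping times, and Subsection \ref{S:DPP} the DPP. Section \ref{S:ex} gives examples, which show in particular that the assumptions cannot simply be removed. The Appendix proves a criterion for continuity of paths which does not involve $\rho$.

\section{Bermudan grids and the continuity of evaluations}

\subsection{The framework}\label{S:frame}

We fix $T>0$ and a filtered probability space $(\Omega,\cf,(\cf_t),P)$ satisfying the usual conditions, with $\cf_0$ trivial and $\cf_t=\cf_T$ for $t\ge T$. Relations between random variables hold a.s. We write $\ct$ for the set of stopping times with values in $[0,T]$, $\ct_S$ for those which are at least $S$, and $L^\infty$ for $L^\infty(\cf_T)$.

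\begin{assumption}\label{A:filt}
Every martingale has a continuous version.
\end{assumption}

Under this assumption every stopping time $R$, finite or not, is predictable \citep{CW}. It therefore has an \emph{announcing sequence}: stopping times $R_k\uparrow R$ with $R_k<R$ on $\{R>0\}$. By continuity of martingales, $E[a\mid\cf_{R_k}]\to a$ for each bounded $\cf_R$-measurable $a$.

We use two further facts from \cite{DM}, Chapter IV. The d\'ebut of a progressive set is a stopping time. Two optional processes on $[0,T]$ which agree a.s.\ at each $\tau\in\ct$ are indistinguishable (section theorem).

\begin{definition}
A \emph{Bermudan grid} is a non-decreasing sequence $(\theta_k)$ in $\ct$ with $\theta_0=0$ and $\theta_k\uparrow T$. It is \emph{a.s.\ finite} if, for almost every $\omega$, $\theta_k(\omega)=T$ for all large $k$. Its set of \emph{Bermudan strategies} $\Theta$ consists of the $\tau\in\ct$ with $\tau\in\{\theta_0,\theta_1,\dots\}\cup\{T\}$ a.s. We put $\Theta_S=\Theta\cap\ct_S$.
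\end{definition}

A family $\phi=(\phi(\tau))$, indexed by $\ct$ or by $\Theta$, is \emph{admissible} if $\phi(\tau)$ is $\cf_\tau$-measurable and $\phi(\tau)=\phi(\tau')$ on $\{\tau=\tau'\}$. It is \emph{bounded} if $\sup_\tau\|\phi(\tau)\|_\infty<\infty$. A process $Z$ \emph{aggregates} $\phi$ if $\phi(\tau)=Z_\tau$ for all $\tau$. We identify an optional process with the family which it aggregates.

\subsection{The evaluations and the optimisation problems}\label{S:eval}

We are given operators $\rho_{S,\tau}:L^\infty(\cf_\tau)\to L^\infty(\cf_S)$, for all $S\le\tau$ in $\ct$.

\begin{assumption}\label{A:rho}
The operators have the following properties.
\begin{itemize}
\item[(E1)] \emph{(knowledge preservation)} $\rho_{\tau,\tau}[\eta]=\eta$.
\item[(E2)] \emph{(locality)} If $A\in\cf_S$, and if $S=S'$, $\tau=\tau'$ and $\eta=\eta'$ on $A$, then $\rho_{S,\tau}[\eta]=\rho_{S',\tau'}[\eta']$ on $A$.
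\item[(E3)] \emph{(consistency)} $\rho_{S,\sigma}[\rho_{\sigma,\tau}[\eta]]=\rho_{S,\tau}[\eta]$ for $S\le\sigma\le\tau$.
\item[(E4)] \emph{(strict monotonicity)} Each $\rho_{S,\tau}$ is non-decreasing. If $\eta\le\eta'$ and $\rho_{0,T}[\eta]=\rho_{0,T}[\eta']$, then $\eta=\eta'$.
\item[(E5)] \emph{(response to cash)} There is $L\ge1$ such that, for all $S$, all $\eta$ and all constants $c\ge0$,
\[c/L\le\rho_{S,T}[\eta+c]-\rho_{S,T}[\eta]\le Lc.\]
\item[(E6)] \emph{(sure amounts)} For each constant $c$, the family $(\rho_{S,T}[c])_{S\in\ct}$ is aggregated by a bounded continuous adapted process $X^c$.
\end{itemize}
\end{assumption}

Property (E2) contains the admissibility and the generalized zero-one law of \cite{GQY}. Properties (E5) and (E6) are much weaker than translation invariance with normalisation, which gives $L=1$ and $X^c\equiv c$. The \emph{conjugate} operators $\check\rho_{S,\tau}[\eta]=-\rho_{S,\tau}[-\eta]$ also satisfy (E1)--(E6).

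\textbf{Assumptions \ref{A:filt} and \ref{A:rho} are in force throughout Section 2.}

We call $\rho$ \emph{continuous from above} (resp.\ \emph{from below}) if $\rho_{0,T}[\eta_n]\to\rho_{0,T}[\eta]$ for every uniformly bounded sequence with $\eta_n\downarrow\eta$ (resp.\ $\eta_n\uparrow\eta$). Neither property is assumed.

For a bounded admissible pay-off $\xi$, the Bermudan and American problems at time $S$ are
\begin{equation}\label{E:problems}
V(S)=\esssup_{\tau\in\Theta_S}\rho_{S,\tau}[\xi(\tau)]\quad(S\in\Theta),\qquad
\esssup_{\tau\in\ct_S}\rho_{S,\tau}[\xi(\tau)]\quad(S\in\ct).
\end{equation}
By locality, the value family $V$ is admissible. Also $V\ge\xi$ and $V(T)=\xi(T)$.

Let $\ell(x)=\max(Lx,x/L)$. This is an increasing bijection of $\mathbb R$, with inverse $\ell^{-1}(x)=\min(Lx,x/L)$.

\begin{lemma}\label{L:cash}
Let $S\le\tau$ be in $\ct$ and let $\eta\in L^\infty$.
\begin{enumerate}
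\item For $w\in L^\infty(\cf_S)$,
\begin{equation}\label{E:cash}
\ell^{-1}(w)\le\rho_{S,T}[\eta+w]-\rho_{S,T}[\eta]\le\ell(w).
\end{equation}
\item For each $u\in L^\infty(\cf_S)$ there is a unique $w\in L^\infty(\cf_S)$ with $\rho_{S,T}[\eta+w]=u$.
\item The operator $\rho_{S,\tau}$ is $L^2$-Lipschitz for the supremum norm, and $\rho_{0,\tau}$ is strictly monotone.
\end{enumerate}
\end{lemma}

\begin{proof}
By (E4) and (E5), $\rho_{S,T}$ is $L$-Lipschitz. Inequality \eqref{E:cash} holds for constant $w$ by (E5), for simple $w$ by locality, and in general by uniform approximation.

By \eqref{E:cash}, the map $w\mapsto w-L^{-1}(\rho_{S,T}[\eta+w]-u)$ is a contraction of $L^\infty(\cf_S)$ with constant $1-L^{-2}$. This gives Statement 2.

For $\zeta,\zeta'\in L^\infty(\cf_\tau)$, write $\zeta=\rho_{\tau,T}[w]$ and $\zeta'=\rho_{\tau,T}[w']$ with $w,w'\in L^\infty(\cf_\tau)$. By \eqref{E:cash}, $w'-w$ has the sign of $\zeta'-\zeta$, and $|w'-w|\le L|\zeta'-\zeta|$. Since $\rho_{S,\tau}[\zeta]=\rho_{S,T}[w]$, and likewise for $\zeta'$, Statement 3 follows.
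\end{proof}

As $\rho_{S,\tau}[X^0_\tau]=X^0_S$, Statement 3 also shows that $V$ is bounded.

\subsection{$\rho$-martingales and their monotone limits}\label{S:mart}

\begin{theorem}[Local continuity]\label{T:local}
\leavevmode
\begin{enumerate}
\item For each $\eta\in L^\infty$, the family $(\rho_{S,T}[\eta])_{S\in\ct}$ is aggregated by a bounded continuous adapted process $Y^\eta$.
\item Let $(\eta_n)$ be monotone and uniformly bounded, with limit $\eta$. Then $Y=\lim_nY^{\eta_n}$ has continuous paths and $Y_T=\eta$. There is a continuous adapted process $G\ge0$ on $[0,T]$ such that the a.s.\ finite grid
\begin{equation}\label{E:grid}
\theta_k=\inf\{t:G_t\ge G_0+k\}\wedge T
\end{equation}
satisfies, for every $k$,
\begin{gather}
\lim_{n}\Big\|\sup_{t\le\theta_k}|Y^{\eta_n}_t-Y_t|\Big\|_\infty=0,\label{E:unif}\\
\rho_{\sigma,\tau}[Y_\tau]=Y_\sigma\quad\text{for all stopping times }\sigma\le\tau\le\theta_k.\label{E:locmart}
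\end{gather}
\end{enumerate}
\end{theorem}

The idea is the following. A discontinuity of a path would offer a bet which is fair for $\rho$, which can gain almost nothing, and which loses a fixed amount on a fixed event. Strict monotonicity forbids this. Since $\rho$ is not translation invariant, the bet is placed on indifference prices.

\subsubsection{Indifference prices have no abrupt fall}

For $\eta\in L^\infty$ and $c\in\mathbb R$, Lemma \ref{L:cash} defines $W^{\eta,c}(S)\in L^\infty(\cf_S)$ by
\[\rho_{S,T}[\eta-W^{\eta,c}(S)]=X^c_S.\]
The family $W^{\eta,c}$ is admissible, by locality and uniqueness. By \eqref{E:cash} it is non-decreasing in $\eta$. It equals $\eta-c$ when $\eta$ is constant, so it is bounded by $\|\eta\|_\infty+|c|$. Again by \eqref{E:cash},
\begin{equation}\label{E:WY}
\ell^{-1}(W^{\eta,c}(S))\le\rho_{S,T}[\eta]-X^c_S\le\ell(W^{\eta,c}(S)).
\end{equation}
The family associated with $(-\eta,-c)$ by the conjugate evaluation is $-W^{\eta,c}$.

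For a bounded admissible family $\phi$ on $\ct$, and for $\sigma\le\tau$, we set
\[\up(\phi;\sigma,\tau)=\esssup_{\nu\in\ct,\ \sigma\le\nu\le\tau}\phi(\nu)-\phi(\sigma)\ \ge0.\]

\begin{definition}
The family $\phi$ has \emph{no abrupt fall} if, for all sequences $\sigma_j\le\tau_j$ in $\ct$,
\[\limsup_j\big(\phi(\tau_j)-\phi(\sigma_j)\big)\ge0\quad\text{a.s.\ on }\{\up(\phi;\sigma_j,\tau_j)\to0\}.\]
\end{definition}

The next result is proved in the Appendix.

\begin{proposition}\label{P:cont}
Let $\phi$ be a bounded admissible family on $\ct$. If both $\phi$ and $-\phi$ have no abrupt fall, then $\phi$ is aggregated by a continuous adapted process.
\end{proposition}

In the following lemma the claim may vary with $j$. This will allow us to treat limits.

\begin{lemma}\label{L:fall}
Let $c\in\mathbb R$, let $(\eta_j)$ be any sequence in $L^\infty$, and put $W_j=W^{\eta_j,c}$. For all sequences $\sigma_j\le\tau_j$ in $\ct$,
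\[\limsup_j\big(W_j(\tau_j)-W_j(\sigma_j)\big)\ge0\quad\text{a.s.\ on }\{\up(W_j;\sigma_j,\tau_j)\to0\}.\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $W=W^{\eta,c}$, $\sigma\le\tau$ and $\Delta=W(\tau)-W(\sigma)$. Using \eqref{E:cash} twice,
\[\rho_{\tau,T}[\eta-W(\sigma)]=\rho_{\tau,T}[\eta-W(\tau)+\Delta]\le X^c_\tau+\ell(\Delta)\le\rho_{\tau,T}[c+\ell(\ell(\Delta))].\]
We apply $\rho_{0,\tau}$. The left-hand side becomes $\rho_{0,T}[\eta-W(\sigma)]=\rho_{0,\sigma}[X^c_\sigma]=\rho_{0,T}[c]$. Hence
\begin{equation}\label{E:bet}
\rho_{0,T}[c]\le\rho_{0,T}[c+\ell(\ell(\Delta))].
\end{equation}

\textbf{Step 2.} Suppose that the lemma fails. We apply Egorov's theorem and discard finitely many indices. This gives $\delta>0$, constants $\varepsilon_j\to0$ and an event $B$ of positive probability such that, on $B$, for all $j\ge1$,
\[\up(W_j;\sigma_j,\tau_j)\le\varepsilon_j,\qquad W_j(\tau_j)-W_j(\sigma_j)\le-\delta.\]
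For $\nu\in\ct$ with $\sigma_j\le\nu\le\tau_j$, consider the stopping time equal to $\nu$ on the event $\{W_j(\nu)>W_j(\sigma_j)+\varepsilon_j\}$ and to $+\infty$ elsewhere. Let $R^j$ be the essential infimum of these times. It is a stopping time, as the filtration is right-continuous. Moreover $R^j\ge\sigma_j$, and $R^j=+\infty$ on $B$.

Choose a term $\tilde R^j$ of an announcing sequence of $R^j$ with $P(B\cap\{\tilde R^j<T\})\le2^{-j-1}P(B)$. Set
\[\tau'_j=(\tilde R^j\vee\sigma_j)\wedge\tau_j,\qquad\Delta_j=W_j(\tau'_j)-W_j(\sigma_j).\]
On $\{R^j=\sigma_j\}$ we have $\tau'_j=\sigma_j$, so $\Delta_j=0$. On $\{R^j>\sigma_j\}$ we have $\tau'_j<R^j$, so $\Delta_j\le\varepsilon_j$ by the definition of $R^j$. Thus $\Delta_j\le\varepsilon_j$ almost surely.

The event $B'=B\cap\bigcap_j\{\tilde R^j\ge T\}$ has probability at least $P(B)/2$. On it, $\tau'_j=\tau_j$ and $\Delta_j\le-\delta$ for all $j$. Therefore $\ell(\ell(\Delta_j))\le L^2\varepsilon_j-L^{-2}\delta\one_{B'}$. By \eqref{E:bet} and (E5),
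\[\rho_{0,T}[c]\le\rho_{0,T}[c-L^{-2}\delta\one_{B'}]+L^3\varepsilon_j.\]
Letting $j\to\infty$ contradicts (E4).
\end{proof}

\subsubsection{The proof of the local continuity}

\begin{proof}[Proof of Theorem \ref{T:local}]
\textbf{Step 1: prices are continuous.} Lemma \ref{L:fall}, with $\eta_j=\eta$, shows that $W^{\eta,c}$ has no abrupt fall. Applied to $\check\rho$, it shows the same for $-W^{\eta,c}$. By Proposition \ref{P:cont}, we may regard $W^{\eta,c}$ as a continuous process.

\textbf{Step 2: monotone limits of prices are continuous.} Let $(\eta_n)$ be monotone and uniformly bounded, and fix $c$. The continuous processes $W^n=W^{\eta_n,c}$ converge monotonically to a bounded optional process $W$. We claim that, for $\sigma\le\tau$,
\begin{equation}\label{E:max}
\lim_n\max_{\sigma\le t\le\tau}W^n_t\le\esssup_{\sigma\le\nu\le\tau}W_\nu.
\end{equation}
If the sequence is non-decreasing, this holds because the maximum is a supremum over the stopping times $(q\vee\sigma)\wedge\tau$, $q\in\mathbb Q$.

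If it is non-increasing, fix $y\in\mathbb Q$. The times $\nu_n=\inf\{t\ge\sigma:W^n_t\ge y\}\wedge\tau$ increase to a stopping time $\nu$. On the event where the left-hand side of \eqref{E:max} is at least $y$, we have $W^m_{\nu_n}\ge W^n_{\nu_n}\ge y$ for $n\ge m$. Letting $n\to\infty$ and then $m\to\infty$ gives $W_\nu\ge y$ there. This proves \eqref{E:max}.

Now let $\sigma_j\le\tau_j$ be given. By \eqref{E:max} we can choose $n_j$ such that, outside an event of probability at most $2^{-j}$,
\begin{gather*}
\up(W^{n_j};\sigma_j,\tau_j)\le\up(W;\sigma_j,\tau_j)+2^{-j},\\
|W^{n_j}_{\sigma_j}-W_{\sigma_j}|+|W^{n_j}_{\tau_j}-W_{\tau_j}|\le2^{-j}.
\end{gather*}
By the Borel--Cantelli lemma and Lemma \ref{L:fall}, applied to $(\eta_{n_j})$, $W$ has no abrupt fall. By conjugation, the same holds for $-W$. Proposition \ref{P:cont} and the section theorem show that $W$ has continuous paths.

\textbf{Step 3: from prices to values.} For $c\in\mathbb Q$, denote by $W^c$ the limit obtained in Step 2. Let $\psi(S)=\lim_n\rho_{S,T}[\eta_n]$. Passing to the limit in \eqref{E:WY} gives
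\begin{equation}\label{E:sandwich}
X^c_S+\ell^{-1}(W^c_S)\le\psi(S)\le X^c_S+\ell(W^c_S).
\end{equation}
The two bounds differ by at most $L|W^c_S|\le L^2|\psi(S)-X^c_S|$. By (E5), the set $\{X^c_S:c\in\mathbb Q\}$ is a.s.\ dense in $\mathbb R$. Hence the two optional processes
\[\sup_{c\in\mathbb Q}\big(X^c+\ell^{-1}(W^c)\big),\qquad\inf_{c\in\mathbb Q}\big(X^c+\ell(W^c)\big)\]
both aggregate $\psi$, and so they are indistinguishable. The first has lower-semicontinuous paths and the second has upper-semicontinuous paths. Thus $\psi$ is aggregated by a continuous process.

For a constant sequence, this proves Statement 1; the process $Y^\eta$ lies between $X^{-\|\eta\|_\infty}$ and $X^{\|\eta\|_\infty}$. In general, the optional process $Y=\lim_nY^{\eta_n}$ also aggregates $\psi$, so it has continuous paths. Clearly $Y_T=\eta$.

\textbf{Step 4: the grid.} By Dini's theorem, $\sup_t|Y^{\eta_n}_t-Y_t|\to0$ a.s. Choose $n_j\uparrow\infty$ with $P(\sup_t|Y^{\eta_{n_j}}_t-Y_t|>4^{-j})\le2^{-j}$, and put
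\[G_t=\sum_{j\ge1}2^j\,|Y^{\eta_{n_j}}_t-Y_t|.\]
Almost surely, the series converges uniformly on $[0,T]$. So $G$ is continuous, $G_0$ is a finite constant, and \eqref{E:grid} is an a.s.\ finite grid. On $[0,\theta_k]$ we have $|Y^{\eta_{n_j}}-Y|\le2^{-j}(G_0+k)$. As the sequence is monotone, \eqref{E:unif} follows.

Finally, $\rho_{\sigma,\tau}[Y^{\eta_n}_\tau]=Y^{\eta_n}_\sigma$ by consistency. For $\sigma\le\tau\le\theta_k$, \eqref{E:unif} and Lemma \ref{L:cash} allow us to pass to the limit, which gives \eqref{E:locmart}.
\end{proof}

\begin{remark}
Statement 1 gives $\rho_{\theta_n,T}[\eta]\to\eta$ on every Bermudan grid. The corresponding hypothesis of Lemma 2.9 and Proposition 2.3 in \cite{GQY} is therefore automatic in our setting.
\end{remark}

\subsection{Optimal stopping times}\label{S:stop}

\begin{theorem}[Bermudan and American solvability]\label{T:stop}
The following statements are equivalent.
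\begin{itemize}
\item[(a)] $\rho$ is continuous from above.
\item[(b)] \emph{(LUSC)} If $S\le\tau_n\uparrow\tau$ in $\ct$, and if $\zeta_n\in L^\infty(\cf_{\tau_n})$ are uniformly bounded, then
\[\limsup_n\rho_{S,\tau_n}[\zeta_n]\le\rho_{S,\tau}[\limsup_n\zeta_n].\]
\item[(c)] For every a.s.\ finite grid and every bounded continuous adapted process $\xi$, the supremum $\sup_{\tau\in\Theta}\rho_{0,\tau}[\xi_\tau]$ is attained.
\item[(d)] For every bounded continuous adapted process $\xi$, the supremum $\sup_{\tau\in\ct}\rho_{0,\tau}[\xi_\tau]$ is attained.
\item[(e)] For every grid, every bounded admissible $\xi$ with $\limsup_k\xi(\theta_k)\le\xi(T)$, and every $S\in\Theta$, the first hitting time
\[\nu=\inf\{\theta_k:\theta_k\ge S,\ V(\theta_k)=\xi(\theta_k)\}\wedge T\]
is optimal for the Bermudan problem at $S$.
\item[(f)] For every bounded optional process $\xi$ with upper-semicontinuous paths, and every $S\in\ct$, the American problem at $S$ has an optimal stopping time.
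\end{itemize}
\end{theorem}

We divide the proof into three lemmas. The last one is the converse, for which Theorem \ref{T:local} was needed in full.

\subsubsection{From continuity to existence}

\begin{lemma}\label{L:lusc}
Statement (a) implies (b).
\end{lemma}

\begin{proof}
We first show that $\rho_{S,T}$ is continuous from above. Let $\eta_n\downarrow\eta$ boundedly, and let $Z=\lim_n\rho_{S,T}[\eta_n]\ge\rho_{S,T}[\eta]$. Then
\[\rho_{0,S}[Z]\le\lim_n\rho_{0,T}[\eta_n]=\rho_{0,S}[\rho_{S,T}[\eta]].\]
As $\rho_{0,S}$ is strictly monotone, $Z=\rho_{S,T}[\eta]$.

Now let $\zeta=\limsup_n\zeta_n$. Write $\zeta_n=\rho_{\tau_n,T}[w_n]$ and $\zeta=\rho_{\tau,T}[w]$, with $w_n\in L^\infty(\cf_{\tau_n})$ and $w\in L^\infty(\cf_\tau)$. The $w_n$ are uniformly bounded, since $|w_n|\le L|\zeta_n-X^0_{\tau_n}|$.

Let $c\in\mathbb Q$. On $\{w<c<\limsup_nw_n\}$, \eqref{E:cash} gives $\zeta<X^c_\tau$, and also $\zeta_n\ge X^c_{\tau_n}$ infinitely often. As $X^c$ is continuous, this event is null. Hence $\limsup_nw_n\le w$, and
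\[\rho_{S,\tau_n}[\zeta_n]=\rho_{S,T}[w_n]\le\rho_{S,T}\big[\sup_{m\ge n}w_m\big]\ \downarrow\ \rho_{S,T}\big[\limsup_mw_m\big]\le\rho_{S,T}[w]=\rho_{S,\tau}[\zeta].\qedhere\]
\end{proof}

\begin{lemma}\label{L:exist}
Statement (b) implies (e) and (f).
\end{lemma}

\begin{proof}
Let $\mathcal S$ be $\Theta_S$ in case (e), and $\ct_S$ in case (f). In both cases $\mathcal S$ is stable under maxima and non-decreasing limits. Also $\limsup_n\xi(\tau_n)\le\xi(\tau)$ whenever $\tau_n\uparrow\tau$ in $\mathcal S$. In case (e), this is because such a sequence is either eventually constant or tends to $T$ along the grid.

For $\sigma,\tau\in\mathcal S$, put $J(\sigma,\tau)=\rho_{\sigma,\sigma\vee\tau}[\xi(\sigma\vee\tau)]$. Call $\tau$ \emph{regular} if $\xi(\sigma)\le J(\sigma,\tau)$ for all $\sigma\in\mathcal S$. The time $S$ is regular. If $\tau_1$ and $\tau_2$ are regular, so is $\tau_1\vee\tau_2$, because
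\[\xi(\sigma)\le\rho_{\sigma,\sigma\vee\tau_1}[\xi(\sigma\vee\tau_1)]\le\rho_{\sigma,\sigma\vee\tau_1}[J(\sigma\vee\tau_1,\tau_2)]=J(\sigma,\tau_1\vee\tau_2).\]
By (b), a non-decreasing limit of regular times is regular. So the essential supremum $\tau^*$ of all regular times is regular.

Let $\tau\in\mathcal S$. Write $\xi(\tau)=\rho_{\tau,T}[w]$ and let $M=Y^w$, which is continuous by Theorem \ref{T:local}. Let $\tau'$ be the first time from $S$ on at which $\xi\ge M$; in case (e), only the dates of the grid and $T$ are considered. Then $\tau'\in\mathcal S$ and $\tau'\le\tau$. Moreover $\xi(\tau')\ge M_{\tau'}$; in case (f) this uses upper-semicontinuity.

For $\sigma\in\mathcal S$, locality and monotonicity give, on $\{\sigma<\tau'\}$,
\[\xi(\sigma)<M_\sigma=\rho_{\sigma,\sigma\vee\tau'}[M_{\sigma\vee\tau'}]\le J(\sigma,\tau').\]
On $\{\sigma\ge\tau'\}$ we have $J(\sigma,\tau')=\xi(\sigma)$. So $\tau'$ is regular, and $\tau'\le\tau^*$. Therefore
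\[\rho_{S,\tau}[\xi(\tau)]=M_S=\rho_{S,\tau'}[M_{\tau'}]\le\rho_{S,\tau'}[\xi(\tau')]\le\rho_{S,\tau'}[J(\tau',\tau^*)]=\rho_{S,\tau^*}[\xi(\tau^*)].\]
Thus $\tau^*$ is optimal, which proves (f).

In case (e), the problem at $\tau^*$ also has a solution. By consistency,
\[\rho_{S,\tau^*}[V(\tau^*)]\le V(S)=\rho_{S,\tau^*}[\xi(\tau^*)].\]
Applying $\rho_{0,S}$ and using strict monotonicity, we get $V(\tau^*)=\xi(\tau^*)$. Hence $\nu\le\tau^*$, and
\[V(S)=\rho_{S,\nu}[\rho_{\nu,\tau^*}[\xi(\tau^*)]]\le\rho_{S,\nu}[V(\nu)]=\rho_{S,\nu}[\xi(\nu)].\qedhere\]
\end{proof}

\subsubsection{From existence to continuity}

\begin{lemma}\label{L:none}
If $\rho$ is not continuous from above, there are an a.s.\ finite grid and a bounded continuous adapted pay-off for which neither the Bermudan nor the American problem has a solution at time $0$.
\end{lemma}

\begin{proof}
Take $\eta_n\downarrow\eta$ along which continuity fails. Let $Y$, $G$ and $(\theta_k)$ be given by Theorem \ref{T:local}, so that $Y_0>\rho_{0,T}[\eta]$. Fix $0<\varepsilon<Y_0-\rho_{0,T}[\eta]$, and define
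\[f_t=(1-t/T)\,e^{-G_t},\qquad\xi_t=Y_t-\varepsilon f_t.\]
Then $0\le f\le1$, $f_t>0$ for $t<T$, and $f_{\theta_k}\le e^{-k}$.

The strategy $T$ is not optimal, since $\rho_{0,T}[\xi_T]=\rho_{0,T}[\eta]<\xi_0$.

Let $\tau\in\ct$ with $P(\tau<T)>0$. The events $A_k=\{\tau\le\theta_k,\ f_\tau>L^2e^{-k}\}\in\cf_\tau$ increase to $\{\tau<T\}$. Choose $k$ with $P(A_k)>0$, and set $\tau'=\theta_k\one_{A_k}+\tau\one_{A_k^c}$. This is a stopping time, $\tau'\ge\tau$, and $\tau'\in\Theta$ if $\tau\in\Theta$. By locality, Lemma \ref{L:cash} and \eqref{E:locmart}, we have on $A_k$
\[\rho_{\tau,\tau'}[\xi_{\tau'}]=\rho_{\tau\wedge\theta_k,\theta_k}[Y_{\theta_k}-\varepsilon f_{\theta_k}]\ge Y_\tau-L^2\varepsilon e^{-k}>\xi_\tau.\]
On $A_k^c$ we have $\rho_{\tau,\tau'}[\xi_{\tau'}]=\xi_\tau$. Strict monotonicity of $\rho_{0,\tau}$ gives $\rho_{0,\tau'}[\xi_{\tau'}]>\rho_{0,\tau}[\xi_\tau]$. So $\tau$ is not optimal either.
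\end{proof}

\begin{proof}[Proof of Theorem \ref{T:stop}]
By Lemmas \ref{L:lusc} and \ref{L:exist}, (a) implies (b), which implies (e) and (f). Clearly (e) implies (c), and (f) implies (d). By Lemma \ref{L:none}, each of (c) and (d) implies (a).
\end{proof}

\begin{remark}[No tail condition helps]
The proof of Lemma \ref{L:none} works for every subsequence of $(\theta_k)$ starting with $\theta_0$. So, for any prescribed numbers $p_k>0$, it is enough to require (c) for the a.s.\ finite grids with $P(\theta_k<T)\le p_k$ for all $k\ge1$. With a bounded number of dates, by contrast, a solution always exists (\citealp{GQY}, Appendix).
\end{remark}

\subsection{The Dynamic Programming Principle}\label{S:DPP}

Fix an a.s.\ finite grid and a bounded admissible pay-off $\xi$. A \emph{solution of the DPP} is a bounded admissible family $U$ on $\Theta$ such that
\[U(\theta_k)=\max\big(\xi(\theta_k),\rho_{\theta_k,\theta_{k+1}}[U(\theta_{k+1})]\big)\ \text{ for all }k,\qquad U(T)=\xi(T).\]
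With a bounded number of dates, backward induction shows that there is exactly one solution. In the next theorem, ``always'' means for every a.s.\ finite grid and every bounded admissible pay-off.

\begin{theorem}[DPP]\label{T:DPP}
The value family $V$ is always a solution of the DPP. Moreover:
\begin{enumerate}
\item $V$ is always the largest solution if and only if $\rho$ is continuous from above.
\item $V$ is always the smallest solution if and only if $\rho$ is continuous from below.
\item The solution is always unique if and only if $\rho_{0,T}[\eta_n]\to\rho_{0,T}[\eta]$ for every uniformly bounded sequence with $\eta_n\to\eta$ a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: $V$ is a solution.} Let $\tau\in\Theta_{\theta_k}$. The variable $\rho_{\theta_k,\tau}[\xi(\tau)]$ equals $\xi(\theta_k)$ on $\{\tau=\theta_k\}$. On $\{\tau>\theta_k\}$ we have $\tau\ge\theta_{k+1}$, so it is at most $\rho_{\theta_k,\theta_{k+1}}[V(\theta_{k+1})]$. This gives one inequality.

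For the other, write $V(\theta_{k+1})=\sup_n\rho_{\theta_{k+1},\tau_n}[\xi(\tau_n)]$. Let $\tau=\tau_n$ on the event where the $n$th term is the first one within $\varepsilon$ of the supremum. By locality, $\tau$ is $\varepsilon$-optimal at $\theta_{k+1}$. Lemma \ref{L:cash} then gives
\[\rho_{\theta_k,\theta_{k+1}}[V(\theta_{k+1})]\le\rho_{\theta_k,\tau}[\xi(\tau)]+L^2\varepsilon\le V(\theta_k)+L^2\varepsilon.\]
We let $\varepsilon\to0$ and recall that $V\ge\xi$.

\textbf{Step 2: sufficiency.} Let $U$ be a solution, $\tau\in\Theta_{\theta_k}$ and $l\ge k$. The variable $\rho_{\tau\wedge\theta_l,\tau\wedge\theta_{l+1}}[U(\tau\wedge\theta_{l+1})]$ equals $U(\tau)$ on $\{\tau\le\theta_l\}$, and $\rho_{\theta_l,\theta_{l+1}}[U(\theta_{l+1})]$ on $\{\tau>\theta_l\}$. By induction, for $n\ge k$,
\begin{equation}\label{E:finite}
\rho_{\theta_k,\tau\wedge\theta_n}[U(\tau\wedge\theta_n)]\le U(\theta_k).
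\end{equation}
Equality holds when $\tau$ is the first date $\bar\nu\ge\theta_k$ at which $U=\xi$. As the grid is a.s.\ finite, $U(\tau\wedge\theta_n)\to U(\tau)$.

If $\rho$ is continuous from above, Lemma \ref{L:lusc} with $\tau=\bar\nu$ gives $U(\theta_k)\le\rho_{\theta_k,\bar\nu}[\xi(\bar\nu)]\le V(\theta_k)$.

If $\rho$ is continuous from below, we apply Lemma \ref{L:lusc} to $\check\rho$. Then \eqref{E:finite} gives $U(\theta_k)\ge\rho_{\theta_k,\tau}[U(\tau)]\ge\rho_{\theta_k,\tau}[\xi(\tau)]$ for every $\tau$, so $U(\theta_k)\ge V(\theta_k)$.

\textbf{Step 3: necessity.} Suppose that continuity fails along a monotone sequence with limit $\eta$. Take $Y$ and the grid from Theorem \ref{T:local}, and let $\xi=\min(Y,Y^\eta)$. By \eqref{E:locmart}, $Y$ is a solution of the DPP.

If the sequence is non-increasing, then $\xi=Y^\eta$ and $V(0)=\rho_{0,T}[\eta]<Y_0$. So $V$ is not the largest solution. If it is non-decreasing, then $\xi=Y$ and $V(0)\ge\rho_{0,T}[\eta]>Y_0$. So $V$ is not the smallest solution.

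This proves Statements 1 and 2. Statement 3 follows: by considering $\sup_{m\ge n}\eta_m$ and $\inf_{m\ge n}\eta_m$, its condition is seen to be equivalent to continuity from both sides.
\end{proof}

\begin{remark}
By Lemma \ref{L:lusc}, applied to $\check\rho$ with $\tau_n=\tau$, continuity from below is equivalent to the monotone Fatou property (vii) of \cite{GQY} for bounded claims. In our setting, their LUSC hypothesis thus governs existence, and their Fatou hypothesis governs minimality in the DPP.
\end{remark}

\section{Examples}\label{S:ex}

\subsection{Classical evaluations}

In a Brownian filtration, a $g$-evaluation satisfies Assumption \ref{A:rho} if $g$ is Lipschitz and $g(\cdot,0,0)$ is bounded. Properties (E4) and (E5) come from the comparison theorem and the usual linearisation \citep{EPQ}. These evaluations are continuous from both sides.

Consider next a normalised, translation invariant family $\mathcal E[\,\cdot\mid\cf_S]$ on $L^\infty$ satisfying (E1)--(E4). This covers the $F$-expectations of \cite{BY} with domain $L^\infty$, \emph{without} their Fatou and dominated convergence properties. Properties (E5) and (E6) hold automatically. Under Assumption \ref{A:filt}, Theorem \ref{T:DPP} shows that dominated convergence amounts to uniqueness in the DPP on all a.s.\ finite grids.

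\subsection{An evaluation for which continuity is only local}

Let the filtration be generated by a three-dimensional Brownian motion $B$ with $|B_0|=1$, and put $r=|B|$. For a bounded predictable $q$, let $Q^q$ be the probability whose density is the stochastic exponential of $\int q\cdot dB$. Define
\begin{equation}\label{E:sup}
\rho_{S,\tau}[\eta]=\esssup\big\{E_{Q^q}[\eta\mid\cf_S]:\ q\text{ bounded},\ |q_t|\le1/r_t\big\}.
\end{equation}
This evaluation is local, monotone, normalised, translation invariant and continuous from below. It is consistent because the kernels $q$ can be pasted at stopping times (cf.\ \citealp{Del}).

It is also strictly monotone. Indeed, the relative entropy of $P$ with respect to $Q^q$ is at most $h=\frac12E\int_0^Tr_t^{-2}dt<\infty$. Restricting both measures to $\{A,A^c\}$ gives $h\ge-P(A)\log Q^q(A)-\log2$. So $\inf_qQ^q(A)>0$ whenever $P(A)>0$.

It is not continuous from above. We use the classical strict local martingale $1/r$ (cf.\ \citealp{DS}). Let $\tau_n$ be the first time at which $r=1/n$. The events $A_n=\{\tau_n\le T\}$ decrease to a null set. The density $1/r_{T\wedge\tau_n}$ is allowed in \eqref{E:sup}, and under it $r$ is a linear Brownian motion up to $\tau_n$. Hence $\rho_{0,T}[\one_{A_n}]$ is at least the probability that a linear Brownian motion started at $1$ reaches $0$ before $T$.

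Thus Assumption \ref{A:rho} and the Fatou property hold, and yet some Bermudan problem on an a.s.\ finite grid has no solution. For $\check\rho$ the situation is reversed. All the problems of Theorem \ref{T:stop} have solutions, although the Fatou property fails.

\subsection{The role of the assumptions}

In each example below, exactly one of our assumptions is dropped, and Theorem \ref{T:stop} fails.

\medskip\noindent\emph{Strict monotonicity.} Use \eqref{E:sup} with a linear Brownian motion and the constraint $|q_t|\le1/t$. The kernels $q_t=t^{-1}\one_{\{t\ge\varepsilon\}}$ show that $\rho_{0,T}[\one_{\{B_T>n\}}]=1$ for all $n$. So (a) fails.

To check (c), we may suppose that $\theta_1>0$ a.s., since $\cf_0$ is trivial. On $\{\theta_1\ge1/m\}$, the evaluation after $\theta_1$ is the $g$-expectation with Lipschitz driver $\min(m,1/t)|z|$, to which (e) applies. Pasting over $m$ gives a strategy which is optimal at $\theta_1$. The better of this strategy and of $0$ is optimal at time $0$.

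\medskip\noindent\emph{Continuity of martingales.} Let the filtration be trivial before $T/2$, and be generated by one uniform random variable from $T/2$ on. If $S<T/2\le\tau$, let $\rho_{S,\tau}[\eta]$ be the average of $E[\eta]$ and of the essential upper bound of $\eta$. Otherwise let $\rho_{S,\tau}[\eta]=\eta$. Then (a) fails. But (c) holds: after $T/2$ one maximises pathwise over finitely many dates, and before $T/2$ there are finitely many deterministic dates.

\medskip\noindent\emph{The conditions on constants.} Take the trivial filtration, so that a.s.\ finite grids are finite sets and (c) holds. The evaluation $\rho_{s,t}[x]=x+(t-s)\one_{\{x>0\}}$ violates only (E5), and (a) fails for it. The evaluation $\rho_{s,t}[x]=x-\one_{\{s<T/2\le t\}}$ violates only (E6), and (d) fails for $\xi_t=t/T$.

\section{Appendix: Families with no abrupt fall}

\begin{proof}[Proof of Proposition \ref{P:cont}]
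\textbf{Step 1: the closed graph of $\phi$.} We follow Doob's construction of separable versions. For each open rectangle $O\subset\mathbb R^2$ with rational vertices, the essential union of the events $\{(\nu,\phi(\nu))\in O\}$, $\nu\in\ct$, is realised by countably many stopping times. Let $(\nu_i)$ enumerate all these times, together with the rational constants in $[0,T]$.

Let $\Gamma(\omega)$ be the closure of $\{(\nu_i,\phi(\nu_i))(\omega):i\in\mathbb N\}$. It is compact, and its section $\Gamma_t$ is non-empty for every $t\in[0,T]$. By construction,
\begin{equation}\label{E:graph}
(\tau,\phi(\tau))\in\Gamma\quad\text{a.s., for each }\tau\in\ct.
\end{equation}
Put $\overline\phi_t=\max\Gamma_t$ and $\underline\phi_t=\min\Gamma_t$. Their paths are respectively upper- and lower-semicontinuous. We have
\[\overline\phi_t=\lim_m\ \sup\{\phi(\nu_i):|\nu_i-t|<1/m\},\]
and the $m$th term is progressive for $(\cf_{t+1/m})$. As the filtration is right-continuous, $\overline\phi$ is progressive, and so is $\underline\phi$. By \eqref{E:graph}, it suffices to show that these two processes are indistinguishable.

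Fix $\delta>0$, and consider the stopping time
\[R=\inf\{t\in[0,T]:\overline\phi_t-\underline\phi_t\ge\delta\},\qquad\inf\emptyset=+\infty.\]
We must show that $H=\{R\le T\}$ is null. Put $a=\overline\phi_R$ and $b=\underline\phi_R$ on $H$, and $a=b=0$ elsewhere. These variables are $\cf_R$-measurable. By semicontinuity, $a-b\ge\delta$ on $H$.

\textbf{Step 2: reaching $(R,a)$ and $(R,b)$ by stopping times.} Let $(R_k)$ announce $R$, and let $a_k=E[a\mid\cf_{R_k}]$. Fix $j$ and put $\varepsilon=2^{-j}$. Choose $k$ such that the event
\[H_j=H\cap\{R_k>R-\varepsilon,\ |a_k-a|<\varepsilon\}\]
satisfies $P(H\setminus H_j)\le\varepsilon$. Define
\[\sigma^{(m)}=T\wedge\min\{\nu_i:\ i\le m,\ \nu_i\ge R_k,\ \phi(\nu_i)>a_k-2\varepsilon\}.\]
This is a stopping time, since the condition on $\nu_i$ is $\cf_{\nu_i}$-measurable.

On $H_j$, the set $[R_k,R+\varepsilon)\cap[0,T]$ is a neighbourhood of $R$ in $[0,T]$. As $(R,a)\in\Gamma$, it contains some $\nu_i$ with $\phi(\nu_i)>a-\varepsilon>a_k-2\varepsilon$. Hence, on $H_j$, for all $m$ large enough (depending on $\omega$),
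\[|\sigma^{(m)}-R|<\varepsilon,\qquad\phi(\sigma^{(m)})>a-3\varepsilon.\]
Choose $m$ such that this holds on $H$ outside an event of probability at most $2\varepsilon$, and let $\sigma_j=\sigma^{(m)}$.

By the Borel--Cantelli lemma, $\sigma_j\to R$ and $\liminf_j\phi(\sigma_j)\ge a$ on $H$. Since $\Gamma$ is compact and $a=\max\Gamma_R$, \eqref{E:graph} gives $\phi(\sigma_j)\to a$. In the same way we find $\tau_j\in\ct$ with $(\tau_j,\phi(\tau_j))\to(R,b)$ on $H$.

\textbf{Step 3: an abrupt fall.} On $H$ we have $a\ne b$, so admissibility gives $\sigma_j\ne\tau_j$ for large $j$. Thus $H$ is the union of
\[B=H\cap\{\sigma_j<\tau_j\text{ infinitely often}\}\quad\text{and}\quad B'=H\cap\{\tau_j<\sigma_j\text{ infinitely often}\}.\]
Choose $m_n\ge n$ with $P(B\cap\{\sigma_j\ge\tau_j\text{ for all }n\le j\le m_n\})\le2^{-n}$, and set
\[\sigma'_n=\min_{n\le j\le m_n}\sigma_j,\qquad\tau'_n=\sigma'_n\vee\max_{n\le j\le m_n}\tau_j.\]
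The time $\sigma'_n$ is one of the $\sigma_j$ with $j\ge n$. Almost surely on $B$, for large $n$, the time $\tau'_n$ is one of the $\tau_j$ with $j\ge n$. So, on $B$,
\[(\sigma'_n,\phi(\sigma'_n))\to(R,a),\qquad(\tau'_n,\phi(\tau'_n))\to(R,b).\]
By \eqref{E:graph} and the upper-semicontinuity of $\overline\phi$ at $R$,
\[0\le\up(\phi;\sigma'_n,\tau'_n)\le\sup_{\sigma'_n\le t\le\tau'_n}\overline\phi_t-\phi(\sigma'_n)\longrightarrow0\quad\text{on }B.\]
On the other hand, $\phi(\tau'_n)-\phi(\sigma'_n)\to b-a\le-\delta$ on $B$. As $\phi$ has no abrupt fall, $P(B)=0$. The same argument for $-\phi$ gives $P(B')=0$. Hence $H$ is null for every $\delta>0$, and $\overline\phi=\underline\phi$ is a continuous adapted process aggregating $\phi$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Bayraktar et al.(2010)]{BKY} E. Bayraktar, I. Karatzas and S. Yao (2010). Optimal stopping for dynamic convex risk measures. \emph{Illinois J. Math.} 54, 1025--1067.

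\bibitem[Bayraktar and Yao(2011)]{BY} E. Bayraktar and S. Yao (2011). Optimal stopping for non-linear expectations, Parts I and II. \emph{Stochastic Process. Appl.} 121, 185--211 and 212--264.

\bibitem[Bion-Nadal(2009)]{BN} J. Bion-Nadal (2009). Time consistent dynamic risk processes. \emph{Stochastic Process. Appl.} 119, 633--654.

\bibitem[Chow et al.(1971)]{CRS} Y. S. Chow, H. Robbins and D. Siegmund (1971). \emph{Great Expectations: The Theory of Optimal Stopping}. Houghton Mifflin.

\bibitem[Chung and Walsh(1974)]{CW} K. L. Chung and J. B. Walsh (1974). Meyer's theorem on predictability. \emph{Z. Wahrsch. Verw. Gebiete} 29, 253--256.

\bibitem[Coquet et al.(2002)]{CHMP} F. Coquet, Y. Hu, J. M\'emin and S. Peng (2002). Filtration-consistent nonlinear expectations and related $g$-expectations. \emph{Probab. Theory Related Fields} 123, 1--27.

\bibitem[Delbaen(2006)]{Del} F. Delbaen (2006). The structure of m-stable sets and in particular of the set of risk neutral measures. \emph{S\'eminaire de Probabilit\'es XXXIX}, 215--258.

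\bibitem[Delbaen et al.(2011)]{DHB} F. Delbaen, Y. Hu and X. Bao (2011). Backward SDEs with superquadratic growth. \emph{Probab. Theory Related Fields} 150, 145--192.

\bibitem[Delbaen and Schachermayer(1995)]{DS} F. Delbaen and W. Schachermayer (1995). Arbitrage possibilities in Bessel processes and their relations to local martingales. \emph{Probab. Theory Related Fields} 102, 357--366.

\bibitem[Dellacherie and Meyer(1978)]{DM} C. Dellacherie and P.-A. Meyer (1978). \emph{Probabilities and Potential}. North-Holland.

\bibitem[El Karoui(1981)]{EK} N. El Karoui (1981). Les aspects probabilistes du contr\^ole stochastique. \emph{Lecture Notes in Math.} 876, 73--238.

\bibitem[El Karoui et al.(1997)]{EPQ} N. El Karoui, S. Peng and M.-C. Quenez (1997). Backward stochastic differential equations in finance. \emph{Math. Finance} 7, 1--71.

\bibitem[Ferrari et al.(2026)]{FLRZ} M. Ferrari, R. J. A. Laeven, E. Rosazza Gianin and M. Zullino (2026). Characterization of BSDE-induced dynamic risk measures via acceptance sets. arXiv:2611.35922.

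\bibitem[Grigorova and Aldalbahi(2026)]{GA} M. Grigorova and O. Aldalbahi (2026). Non-linear optimal stopping with Bermudan strategies: the infinite horizon case. arXiv:2608.08299.

\bibitem[Grigorova et al.(2023a)]{GQY} M. Grigorova, M.-C. Quenez and P. Yuan (2023a). Optimal stopping: Bermudan strategies meet non-linear evaluations. arXiv:2301.11102.

\bibitem[Grigorova et al.(2023b)]{GQY2} M. Grigorova, M.-C. Quenez and P. Yuan (2023b). Non-linear non-zero-sum Dynkin games with Bermudan strategies. arXiv:2311.01086.

\bibitem[Grigorova et al.(2025)]{GQY3} M. Grigorova, M.-C. Quenez and P. Yuan (2025). The non-linear multiple stopping problem: between the discrete and the continuous time. arXiv:2504.13503.

\bibitem[Jin and Yang(2026)]{JY} H. Jin and Y. Yang (2026). General optimal stopping without time consistency. arXiv:2601.23187.

\bibitem[Jouini et al.(2006)]{JST} E. Jouini, W. Schachermayer and N. Touzi (2006). Law invariant risk measures have the Fatou property. \emph{Adv. Math. Econ.} 9, 49--71.

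\bibitem[Klass(1973)]{Klass} M. J. Klass (1973). Properties of optimal extended-valued stopping rules for $S_n/n$. \emph{Ann. Probab.} 1, 719--757.

\bibitem[Kobylanski and Quenez(2012)]{KQ} M. Kobylanski and M.-C. Quenez (2012). Optimal stopping time problem in a general framework. \emph{Electron. J. Probab.} 17, no.~72.

\bibitem[Quenez and Sulem(2014)]{QS} M.-C. Quenez and A. Sulem (2014). Reflected BSDEs and robust optimal stopping for dynamic risk measures with jumps. \emph{Stochastic Process. Appl.} 124, 3031--3054.

\end{thebibliography}

\end{document}
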